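# A short proof of the Bednarczuk–Syga minimax theorem for Φ-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk and Syga proved the minimax equality for a real-valued function $a(y,x)$, with $y$ in a compact convex set, which is concave and upper semicontinuous in $y$, is Φ-convex in $x$, and whose sections $a(y_1,\cdot)$, $a(y_2,\cdot)$ have the Φ-intersection property for all $y_1,y_2$ and all levels below the upper value. We prove this theorem in a few lines, without auxiliary results. The proof uses only the intersection property with $y_1=y_2$, and shows that under this assumption every $y$ is a maximin point. For $a$ concave in $y$ on a convex set, we also give short proofs when the property is assumed only for distinct points, or for one pair at each level.

**Keywords:** abstract convexity, Φ-convexity, minimax theorems, Φ-intersection property

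## 1. Introduction

Throughout, $X$ and $Y$ are nonempty sets. The lower and upper values of a function $a:Y\times X\to\mathbb R$ are

$$a_*:=\sup_{y\in Y}\inf_{x\in X}a(y,x),\qquad a^*:=\inf_{x\in X}\sup_{y\in Y}a(y,x).$$

One always has $a_*\le a^*$. Conditions for equality go back to von Neumann (1928). Conditions that need no linear structure were given by Fan (1953), and the subject is surveyed in Simons (1995).

Bednarczuk and Syga (2014) studied the equality for functions that are Φ-convex in $x$, in the sense of Dolecki and Kurcyusz (1978) and Rubinov (2000). Their main result, Theorem 1 of that paper, rests on the Φ-intersection property. Its proof combines a lemma on two-point subsets of $X$, an induction over finite subsets of $X$, and the compactness of $Y$.

The shortest earlier approach known to us is due to Syga (2016a; 2016b, Lemma 2.3 and Theorem 3.1); see also Bednarczuk and Syga (2024, Lemma 2.5 and Theorem 2.6). It uses a reformulated intersection property, required of just one pair $y_1,y_2$ at each level, and it needs no induction or compactness. A lemma based on the connectedness of $[0,1]$ gives a convex combination of two minorants that stays above the level. Concavity in $y$ then completes the argument.

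In the present note we prove the 2014 theorem, exactly as stated, without such a lemma and without using concavity. Its assumption covers all pairs $y_1,y_2$, and the case $y_1=y_2$ gives the conclusion at once. We do not know of an earlier appearance of this observation. The proof is short because the assumption is very strong: it forces $\inf_x a(y,x)$ to be independent of $y$.

Let Φ be a class of functions $\varphi:X\to\mathbb R$. The 2014 paper takes Φ to be closed under addition of constants, which we shall not need.

**Definition 1** *The* support *of $f:X\to\mathbb R$ is*

$$\operatorname{supp}(f):=\{\varphi\in\Phi:\ \varphi(x)\le f(x)\text{ for all }x\in X\}.$$

*The function $f$ is* Φ-convex *if it is the pointwise supremum of its support.*

Section 2 recalls the Φ-intersection property, and Section 3 contains the proof of the theorem. Section 4, on which that proof does not depend, treats two weaker forms of the assumption. Section 5 gives examples.

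## 2. The Φ-intersection property

For $\varphi:X\to\mathbb R$ and $\alpha\in\mathbb R$ put $Z_\alpha(\varphi):=\{x\in X:\varphi(x)<\alpha\}$.

**Definition 2** (Bednarczuk and Syga, 2014, Definition 6) *Functions $f,g:X\to\mathbb R$ have the* Φ-intersection property at the level $\alpha\in\mathbb R$ *if one can choose $\varphi\in\operatorname{supp}(f)$ and $\psi\in\operatorname{supp}(g)$ so that*

$$Z_\alpha(\varphi)\cap Z_\alpha(\psi)=\emptyset \tag{1}$$

*and, whenever $x_1\in Z_\alpha(\psi)$ and $x_2\in Z_\alpha(\varphi)$,*

$$(\alpha-\varphi(x_2))(\alpha-\psi(x_1))\le(\alpha-\varphi(x_1))(\alpha-\psi(x_2)). \tag{2}$$

The original definition is stated for Φ-convex $f$ and $g$, but it makes sense for arbitrary functions.

## 3. Main results

The following is Theorem 1 of Bednarczuk and Syga (2014), with its assumptions unchanged. The final assertion is an addition.

**Theorem 1** *Let $Y$ be a compact convex subset of a topological vector space and let $a:Y\times X\to\mathbb R$. Suppose that*

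(i) *$a(y,\cdot)$ is Φ-convex for every $y\in Y$,*

(ii) *$a(y_1,\cdot)$ and $a(y_2,\cdot)$ have the Φ-intersection property at the level $\alpha$ for all $y_1,y_2\in Y$ and all real $\alpha<a^*$,*

(iii) *$a(\cdot,x)$ is concave and upper semicontinuous for every $x\in X$.*

*Then $a_*=a^*$. Moreover,*

$$\inf_{x\in X}a(y,x)=a^*\quad\text{for every }y\in Y. \tag{3}$$

**Proof** Fix $y\in Y$ and a real $\alpha<a^*$. By (ii) with $y_1=y_2=y$, there are $\varphi,\psi\le a(y,\cdot)$ satisfying (1). No point lies in both $Z_\alpha(\varphi)$ and $Z_\alpha(\psi)$, so

$$a(y,x)\ge\max\{\varphi(x),\psi(x)\}\ge\alpha\quad\text{for all }x\in X.$$

As $\alpha<a^*$ is arbitrary, $a^*\le\inf_x a(y,x)$; this also holds trivially if $a^*=-\infty$. Since $\inf_x a(y,x)\le a_*\le a^*$, all three quantities are equal. □

The proof uses neither (i), (iii), inequality (2), nor any structure on $Y$. It therefore also proves the following statement.

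**Corollary 1** *Let $X,Y$ be nonempty sets and let $a:Y\times X\to\mathbb R$. Suppose that for every $y\in Y$ and every real $\alpha<a^*$ some $\varphi,\psi\in\operatorname{supp}(a(y,\cdot))$ satisfy (1). Then $a_*=a^*$ and (3) holds.*

Corollary 1 contains the other two minimax theorems of Bednarczuk and Syga (2014): Theorem 2, on jointly Φ-convexlike functions, and Theorem 3, on lower semicontinuous functions in Hilbert spaces. Each of them assumes (1) for suitable minorants of every pair of sections at every level below $a^*$ (printed there as $\alpha*$). Their remaining assumptions can be dropped.

When Φ contains the constants, (3) is all that assumption (ii) says.

**Proposition 1** *If Φ contains the constant functions, then assumption (ii) of Theorem 1 is equivalent to (3).*

**Proof** By Corollary 1, (ii) implies (3). Conversely, assume (3) and let $\alpha<a^*$. The constant function $\alpha$ belongs to the support of every section $a(y,\cdot)$. For $\varphi=\psi=\alpha$ both level sets are empty, so (1) holds and (2) is vacuous. □

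## 4. Weaker forms of the assumption

The theorem allows $y_1=y_2$, but excluding this case costs only one use of concavity. Inequality (2) is still not needed.

**Theorem 2** *Let $Y$ be a convex subset of a real vector space and let $a:Y\times X\to\mathbb R$ be concave in $y$. Suppose that for all distinct $y_1,y_2\in Y$ and all real $\alpha<a^*$ some $\varphi\in\operatorname{supp}(a(y_1,\cdot))$ and $\psi\in\operatorname{supp}(a(y_2,\cdot))$ satisfy (1). Then $a_*=a^*$.*

**Proof** The claim is clear if $Y$ is a singleton. Otherwise, let $y$ be the midpoint of distinct points $y',y''\in Y$. Suppose that $a(y,x)<\alpha<a^*$ for some $x$ and $\alpha$. By concavity, one of $y',y''$, say $y'$, satisfies $a(y',x)<\alpha$. Then every minorant of $a(y,\cdot)$ and every minorant of $a(y',\cdot)$ is below $\alpha$ at $x$. This contradicts the assumption for the pair $y\ne y'$. Hence $a_*\ge\inf_x a(y,x)\ge a^*$. □

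Inequality (2) comes into play when only one pair is available at each level. The next theorem is in substance Syga's (2016a, 2016b), stated here for Definition 2, and we include it for completeness. The ratio $r$ in its proof comes from the proofs of Proposition 1 and Lemma 1 in Bednarczuk and Syga (2014).

**Theorem 3** *Let $Y$ be a convex subset of a real vector space and let $a:Y\times X\to\mathbb R$ be concave in $y$. Suppose that for every real $\alpha<a^*$ there exist $y_1,y_2\in Y$ such that $a(y_1,\cdot)$ and $a(y_2,\cdot)$ have the Φ-intersection property at the level $\alpha$. Then $a_*=a^*$.*

**Proof** Fix $\alpha<a^*$ and take the corresponding $y_1,y_2,\varphi,\psi$. Put

$$u:=\varphi-\alpha,\qquad v:=\psi-\alpha,\qquad U:=Z_\alpha(\varphi),\qquad V:=Z_\alpha(\psi).$$

By (1), we have $u<0\le v$ on $U$ and $v<0\le u$ on $V$. Thus $r:=u/(u-v)$ maps $U\cup V$ into $[0,1]$. For $x_1\in V$ and $x_2\in U$,

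$$r(x_1)-r(x_2)=\frac{u(x_2)v(x_1)-u(x_1)v(x_2)}{(u(x_1)-v(x_1))(u(x_2)-v(x_2))}\ge0,$$

because the numerator is nonpositive by (2) and the denominator is negative. So the number $t:=\sup(\{0\}\cup r(U))\in[0,1]$ satisfies $r\le t$ on $U$ and $r\ge t$ on $V$. Consequently,

$$(1-t)u+tv=(u-v)(r-t)\ge0\quad\text{on }U\cup V.$$

Outside $U\cup V$ both $u$ and $v$ are nonnegative, so $(1-t)u+tv\ge0$ on all of $X$. Concavity now gives

$$a((1-t)y_1+ty_2,x)\ge(1-t)\varphi(x)+t\psi(x)\ge\alpha\quad\text{for all }x\in X.$$

Hence $a_*\ge\alpha$ for every $\alpha<a^*$, and $a_*=a^*$. □

## 5. Examples

The first example shows how restrictive assumption (ii) of Theorem 1 is.

**Example 1** Let $X=\mathbb R$, $Y=[-1,1]$ and $a(y,x)=xy$. Then $a_*=a^*=0$, while $\inf_x a(1,x)=-\infty$. Thus (3) fails, and by Corollary 1 so does (ii), for every class Φ.

The second shows that (2), although unused in Theorems 1 and 2, cannot be omitted from Theorem 3.

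**Example 2** Let $X=\{1,2\}$ and $Y=[0,1]$, and let Φ consist of all real functions on $X$. Put

$$a(y,1)=1-3y,\qquad a(y,2)=3y-2.$$

Then $a$ is affine in $y$ and $a^*=1$. The functions $\varphi=a(0,\cdot)$ and $\psi=a(1,\cdot)$ satisfy (1) at every level $\alpha<1$. Nevertheless, $a_*=-1/2$.

## 6. Final remarks

Property (3) is a necessary condition for Theorem 1 to apply. By Example 1, the classical convex–concave minimax theorem is not a special case of Theorem 1, although it is presented as a consequence in Corollary 1 of Bednarczuk and Syga (2014). The classical theorem is of course true (see Fan, 1953), and the arguments above are not offered as a proof of it.

Similarly, the function in Example 2 of the 2014 paper has $a^*=0$ and $\inf_x a(2,x)=-4$. It satisfies the minimax equality, but not assumption (ii). When $\inf_x a(y,x)$ varies with $y$, the appropriate assumption is the one-pair condition of Theorem 3, in line with Syga's later formulation.
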